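\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Uball}{\mathbb B}
\newcommand{\Cm}{\mathcal C}
\newcommand{\Fm}{\mathcal F}
\newcommand{\Gm}{\mathcal G}
\newcommand{\Sm}{\mathcal S}
\newcommand{\Rm}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}[2]{{\rm B}\left[#1;#2\right]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\inc}{inc}

\title{On global implicit function theorems for nonconcave set-valued
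inclusions, with a sharp threshold and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-valued inclusion $\Fm(p,x)\subseteq C$ over a paracompact parameter
space is known to admit a continuous solution when $\Fm(p,\cdot)$ is concave
and uniformly metrically increasing, under mild semicontinuity assumptions.
Here concavity is replaced with a local and approximate property, whose defect
may be any fraction $\theta<1$ of the rate of increase. The result is false for
$\theta=1$. For continuous data, the local property need not be uniform in the
parameter, even locally. If moreover the unknown ranges in a separable space, a
pointwise regularity condition suffices and the parameter space can be
arbitrary. The cone may move, the rate of increase may decay at infinity, and
the continuous solution obeys an error bound with an optimal limiting constant.
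Constrained inclusions, nonlinear equations and ideal efficiency are also
treated.
\end{abstract}

\noindent{\bf Keywords:} Set-valued inclusion problem, implicit function,
approximate concavity, continuous selection, error bound, ideal efficient
solution.

\section{Introduction}

Consider a topological space $P$, a real Banach space $\X$, a real normed
space $\Y$, and set-valued mappings $\Fm:P\times\X\rightrightarrows\Y$ and
$\Cm:P\rightrightarrows\Y$, the latter having closed convex cones as values.
The subject of this paper is the family of set-valued inclusions
$$
  \hbox{find } x\in\X:\qquad \Fm(p,x)\subseteq\Cm(p). \leqno({\tt SVI}_p)
$$
Their solution sets are denoted by $\Sm(p)$. Such problems describe robust
cone constraints and ideal efficiency in vector optimization (see
\cite{Uder19,Uder24}). A global implicit function for $({\tt SVI}_p)$ is a
continuous $s:P\to\X$ with $s(p)\in\Sm(p)$ for all $p\in P$.

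The closest earlier result is due to Uderzo \cite[Theorem 3.4]{Uder24}. It
yields a global implicit function when $P$ is paracompact, $\Cm\equiv C$ is
constant, each $\Fm(\cdot,x)$ is Hausdorff $C$-u.s.c., each $\Fm(p,\cdot)$ is
l.s.c., $C$-concave on $\X$ and has some value with finite excess beyond $C$,
and the exact bounds of $C$-increase at non-solutions have infimum greater than
$1$. The subsequent paper \cite{Uder24b} works under the same concavity and
increase hypotheses. Concavity is the basis of the proof: it makes $\Sm$
convex-valued, so that Michael's selection theorem \cite{Mich56} applies. On
the other hand, it excludes most smooth nonlinear data.

Theorem \ref{thm:main} below contains that result and improves it in the
following respects.
\begin{itemize}
\item Concavity is required only on small balls, and only up to a defect equal
to a fraction $\theta<1$ of the rate of increase. The sets $\Sm(p)$ may thus be
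nonconvex. The threshold is exact: for $\theta=1$ there may be no implicit
function, even if $P$ is compact and metrizable.
\item For continuous data, the radii of these balls may depend on $p$ in an
arbitrary way. If also $\X$ is separable, paracompactness is dropped, and a
pointwise condition replaces concavity. In finite dimensions, Clarke regularity
of the excess function is enough.
\item The cone may depend on $p$, and the uniform increase hypothesis is relaxed
to an integral condition of Hadamard type.
\item The implicit function can be found near any continuous approximate
solution, with an estimate whose dependence on $\theta$ is optimal.
\end{itemize}

Two other lines of research are related. The first consists of the nonlocal
inverse and implicit function theorems for smooth and Lipschitzian equations
of Arutyunov, Izmailov and Zhukovskiy \cite{AIZ20,AZ22,AZ23}. The form of the
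integral condition and of the a priori estimate used here is borrowed from that
tradition. Those results concern single-valued mappings and, to the best of the
author's knowledge, use continuity of the derivative (or upper semicontinuity
of the generalized Jacobian) jointly in the unknown and the parameter. No such
assumption is made below. The second line comprises parametric variational
principles \cite{Geor05} and the selection theorem for paraconvex sets
\cite{Mich59}. Their convexity-type hypotheses act at all scales, whereas the
present ones are local.

As for the method, gluing descent directions by partitions of unity and working
in the epigraph are familiar from nonsmooth deformation theory \cite{CDM93}.
Testing a dense sequence of directions is an idea from direct search
\cite{AudDen06}. Without uniformity in $p$, however, a continuous field of
descent directions need not exist. Its role is taken by countably many
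continuous descent steps, each effective only for some parameters and each
repeated infinitely often.

The paper is arranged as follows. Section \ref{sec:2} collects the tools.
Section \ref{sec:3} proves the implicit function theorems, without and with
constraints, and shows their sharpness. Section \ref{sec:4} gives applications.

As for notation, $\ball{A}{r}=\{y:\ \dist(y,A)\le r\}$, so $\ball{x}{r}$ is a
closed ball; $\Uball$ is the closed unit ball;
$\exc(A;B)=\sup_{a\in A}\dist(a,B)$; and $t^+=\max\{t,0\}$. Lower and upper
semicontinuity are abbreviated to l.s.c.\ and u.s.c.

\section{Preliminaries}\label{sec:2}

The following assumptions are in force throughout:
\begin{itemize}
\item[$(\mathfrak A_0)$] $\X\ne\{0\}$ is a Banach space;
\item[$(\mathfrak A_1)$] the set-valued mappings given as data have nonempty
values;
\item[$(\mathfrak A_2)$] the cones $C$ and $\Cm(p)$ are closed, convex and
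different from $\Y$.
\end{itemize}
Thus $\Sm(p)$ is the zero set of $\nu(p,\cdot)$, where
$$
   \nu(p,x)=\exc(\Fm(p,x);\Cm(p))\in[0,+\infty].
$$
Scalar functions called continuous are understood to be finite-valued, and
paracompact spaces to be Hausdorff. Recall that a paracompact space is normal,
that each of its open covers admits a subordinate locally finite partition of
unity, and that its $F_\sigma$ subsets are paracompact \cite{Mich53}.

The strong slope of $\psi:\X\to[0,+\infty]$ at a point where it is finite is
$$
  |\nabla\psi|(x)=\limsup_{y\to x}\frac{(\psi(x)-\psi(y))^+}{\|x-y\|}.
$$
If $\psi$ is Lipschitz near $x$, its Clarke derivative
$\psi^\circ(x;d)=\limsup_{y\to x,\,t\downarrow0}(\psi(y+td)-\psi(y))/t$ is
continuous in $d$. It is the support function of the Clarke subdifferential
$\partial\psi(x)$, a nonempty, convex, weak$^*$ compact set
\cite[Section 2.1]{Clar83}.

The next notion is the metric increase property of \cite{Uder19,Uder24}, stated
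relative to a subset.

\begin{definition}[{\bf Exact bound of $C$-increase}]
Let $\Gm:\X\rightrightarrows\Y$ and $x\in R\subseteq\X$. The number
$\inc_R(\Gm;C;x)$ is the supremum of those $\alpha>1$ such that, for all
sufficiently small $r>0$,
\begin{equation}\label{eq:inc}
 \exists u\in R\cap\ball{x}{r}:\quad
 \ball{\Gm(u)}{\alpha r}\subseteq\ball{\Gm(x)+C}{r}.
\end{equation}
It is set equal to $1$ if there is no such $\alpha$. The subscript is omitted
when $R=\X$.
\end{definition}

\begin{definition}[{\bf Approximate concavity and regularity}]
Let $\eps\ge0$ and let $B\subseteq\X$ be convex. A mapping
$\Gm:\X\rightrightarrows\Y$ is {\it $(C,\eps)$-concave} on $B$ if
$$
 \Gm((1-t)y+tz)\subseteq\ball{(1-t)\Gm(y)+t\Gm(z)+C}{\eps t(1-t)\|y-z\|}
$$
for all $y,z\in B$ and $t\in(0,1)$. A function $\psi$ is {\it $\eps$-convex} on
$B$ if, for the same $y,z,t$,
$$
 \psi((1-t)y+tz)\le(1-t)\psi(y)+t\psi(z)+\eps t(1-t)\|y-z\|.
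$$
It is {\it $\eps$-regular} at $x$ if it is Lipschitz near $x$ and
$$
 \liminf_{y\to x}\frac{\psi(y)-\psi(x)-\langle x^*,y-x\rangle}{\|y-x\|}\ge-\eps,
 \quad\forall x^*\in\partial\psi(x).
$$
\end{definition}

The notion of $\eps$-convexity comes from \cite{JLT98,NLT00}. It is preserved
by adding a convex function and by taking the maximum with a constant. A
$C$-concave mapping in the sense of \cite{Uder24} is $(C,0)$-concave.

\begin{remark}\label{rem:reg}
In finite dimensions, a locally Lipschitz function that is Clarke regular at
$x$ is $0$-regular there. In any $\X$, a function $\psi$ that is bounded and
$\eps$-convex on a ball centred at $x$ is $\eps$-regular at $x$. Indeed, for
$y$ and $y+h$ in that ball and $t\in(0,1)$,
$$
  \frac{\psi(y+th)-\psi(y)}{t}\le\psi(y+h)-\psi(y)+\eps\|h\|.
$$
Taking $\|h\|$ equal to half the radius shows that $\psi$ is Lipschitz near
$x$. Letting $y\to x$ and $t\downarrow0$ then gives
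$\psi^\circ(x;h)\le\psi(x+h)-\psi(x)+\eps\|h\|$ for small $h$.
\end{remark}

\begin{example}[Smooth uncertain data]\label{ex:smooth}
Let $g_\omega:\X\to\Y$, $\omega\in\Omega$, be Fr\'echet differentiable mappings
whose derivatives are equicontinuous at $x$, and let $\eps>0$. On a small ball
centred at $x$, all the mappings $g_\omega-Dg_\omega(x)$ are Lipschitz with
constant $\eps/2$. On that ball, therefore,
\begin{equation}\label{eq:smooth}
 \|g_\omega((1-t)y+tz)-(1-t)g_\omega(y)-tg_\omega(z)\|\le\eps t(1-t)\|y-z\|.
\end{equation}
So $y\mapsto\Gm_0(y)+\{g_\omega(y):\ \omega\in\Omega\}$ is $(C,\eps)$-concave
there whenever $\Gm_0$ is $C$-concave.
\end{example}

The first lemma transfers properties of a mapping to its excess. For $\eps=0$
and $R=\X$ it is essentially contained in \cite{Uder19,Uder24}.

\begin{lemma}\label{lem:exc}
Let $\Gm:\X\rightrightarrows\Y$ and $\psi=\exc(\Gm(\cdot);C)$.
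\begin{itemize}
\item[(i)] If $\Gm$ is l.s.c., so is $\psi$.
\item[(ii)] If $\Gm$ is $(C,\eps)$-concave on $B$, then $\psi$ is $\eps$-convex
on $B$.
\item[(iii)] If $0<\psi(x)<+\infty$ and $1<\alpha<\inc_R(\Gm;C;x)$, then for
every small $r>0$ there is $u\in R\cap\ball{x}{r}$ with
$\psi(u)\le\psi(x)-(\alpha-1)r$. In particular,
$|\nabla\psi|(x)\ge\inc(\Gm;C;x)-1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) One has $\psi(x)>a$ exactly when $\Gm(x)$ meets the open set
$\{y:\ \dist(y,C)>a\}$.

(ii) The function $\dist(\cdot,C)$ is sublinear, is $1$-Lipschitz and vanishes
on $C$.

(iii) Let $N$ be the set of norm-one functionals that are nonpositive on $C$.
By separation, $\dist(y,C)=(\sup_{y^*\in N}\langle y^*,y\rangle)^+$. Taking the
supremum of $y^*\in N$ over both sides of (\ref{eq:inc}) gives
$$
 \sup_{\Gm(u)}y^*+\alpha r\le\sup_{\Gm(x)}y^*+r\le\psi(x)+r.
$$
Hence $\psi(u)\le(\psi(x)-(\alpha-1)r)^+$, which is the assertion for small $r$.
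\end{proof}

The second lemma is a Jensen inequality whose error does not depend on the
number of points. The factor $1+t$, close to $1$ for short steps, is what leads
to the exact threshold.

\begin{lemma}\label{lem:jensen}
Let $\psi:\X\to[0,+\infty]$ be $\eps$-convex on $\ball{x}{r}$, let
$u_1,\dots,u_m\in\ball{x}{r}$, and let $t_1,\dots,t_m>0$ have sum $t<1$. Then
$$
 \psi\Big(x+\sum_{i}t_i(u_i-x)\Big)\le(1-t)\psi(x)+\sum_it_i\psi(u_i)
 +\eps t(1+t)r.
$$
\end{lemma}

\begin{proof}
Use induction on $m$, the case $m=0$ being trivial. For $i<m$ put
$t_i'=t_i/(1-t_m)$. These numbers have sum $t'=(t-t_m)/(1-t_m)\le t$. The point
in the statement is $(1-t_m)x'+t_mu_m$, where $x'=x+\sum_{i<m}t_i'(u_i-x)$, and
$\|x'-u_m\|\le(1+t)r$. So the value of $\psi$ at that point is at most
$$
 (1-t_m)\Big[(1-t')\psi(x)+\sum_{i<m}t_i'\psi(u_i)+\eps t'(1+t)r\Big]
 +t_m\psi(u_m)+\eps t_m(1+t)r,
$$
which equals the asserted bound.
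\end{proof}

The third lemma is a standard consequence of Ekeland's principle
\cite{Ekel74}; compare \cite{AzeCor04}.

\begin{lemma}\label{lem:ekeland}
Let $\psi:\X\to[0,+\infty]$ be l.s.c., let $r,\sigma>0$, and let $v$ be a real
number with $v>\max\{\psi(x),\sigma r\}$. Suppose that
$|\nabla\psi|(y)\ge\sigma$ whenever $y\in\ball{x}{r}$ and $0<\psi(y)<+\infty$.
Then there is $u$ with $\|u-x\|<r$ and $\psi(u)<v-\sigma r$.
\end{lemma}

\begin{proof}
Choose $\sigma'\in(0,\sigma)$ and $a$ with $(\psi(x)-\sigma'r)^+<a<v-\sigma r$.
Ekeland's principle gives a point $u$ which minimizes
$(\psi-a)^++\sigma'\|\cdot-u\|$ and satisfies
$$
 (\psi(u)-a)^++\sigma'\|u-x\|\le(\psi(x)-a)^+<\sigma'r.
$$
Thus $\|u-x\|<r$ and $\psi(u)<+\infty$. If $\psi(u)>a$, then $\psi>a$ near $u$,
and minimality gives $|\nabla\psi|(u)\le\sigma'$, a contradiction. Hence
$\psi(u)\le a$.
\end{proof}

\section{Nonlocal implicit function theorems without concavity}\label{sec:3}

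By a {\it rate} is meant a continuous function
$\beta:P\times[0,+\infty)\to(0,+\infty)$, nonincreasing in its second variable,
such that
$$
  \int_0^{+\infty}\beta(p,t)\,dt=+\infty,\quad\forall p\in P.
$$
Positive constants are rates, and so is $\beta(p,t)=1/(1+t)$.

\subsection{The unconstrained case}

The analysis is first carried out for a scalar function
$\varphi:P\times\X\to[0,+\infty]$, with $\varphi_p=\varphi(p,\cdot)$. Given a
rate $\beta$ and $\theta\in[0,1)$, consider three alternative conditions.
\begin{itemize}
\item[(A)] $P$ is paracompact, and $\varphi$ is l.s.c.\ in $x$ and u.s.c.\ in
$p$, separately. One has $|\nabla\varphi_p|(x)\ge\beta(p,\|x\|)$ whenever
$0<\varphi(p,x)<+\infty$. There is a continuous
$\delta:P\times\X\to(0,+\infty)$ such that $\varphi_p$ is
$\theta\beta(p,\|x\|)$-convex on $\ball{x}{\delta(p,x)}$ for all $(p,x)$.
\item[(B)] $P$ is paracompact and $\varphi$ is continuous on $P\times\X$.
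Whenever $\varphi(p,x)>0$, one has $|\nabla\varphi_p|(x)\ge\beta(p,\|x\|)$, and
$\varphi_p$ is $\theta\beta(p,\|x\|)$-convex on some ball centred at $x$.
\item[(C)] $\X$ is separable and $\varphi$ is continuous on $P\times\X$.
Whenever $\varphi(p,x)>0$, the function $\varphi_p$ is Lipschitz near $x$, and
$\|x^*\|\ge(1-\theta)\beta(p,\|x\|)$ for all $x^*\in\partial\varphi_p(x)$.
\end{itemize}
A {\it section} is a pair of continuous functions $x:P\to\X$ and $v:P\to\R$
such that $\varphi(p,x(p))<v(p)$ for all $p$. In particular, $v>0$. The
following lemma constructs the descent steps.

\begin{lemma}\label{lem:steps}
Assume (A), (B) or (C), and let $0<\kappa<1-\theta$. There is a countable
family $(T_j)_{j\in J}$ of operators from sections to sections such that, with
the notation $(x',v')=T_j(x,v)$:
\begin{itemize}
\item[(i)] for every $j$, every section and every $p\in P$,
$$
 \kappa\beta(p,\|x(p)\|)\,\|x'(p)-x(p)\|\le v(p)-v'(p);
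$$
\item[(ii)] for all $p\in P$, $\bar x\in\X$ and $\bar v>0$ there are $j\in J$
and $\eta>0$ such that $v'(p)\le v(p)-\eta$ for every section with
$\|x(p)-\bar x\|<\eta$ and $|v(p)-\bar v|<\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Given a section $(x,v)$, write $b(p)=\beta(p,\|x(p)\|)$. When checking (ii),
write $\bar b=\beta(p,\|\bar x\|)$.

\medskip\noindent{\sc case I:} (A) or (B) holds.

Fix $\gamma\in(0,1)$ so small that
\begin{equation}\label{eq:gamma}
  (1-\gamma)-(\theta+\gamma)(1+\gamma)\ge\kappa.
\end{equation}
Let $J$ be the set of positive rationals. Fix $r\in J$ and a section $(x,v)$.
Put $\psi_p=\max\{\varphi_p,v(p)/2\}$, so that $\psi_p(x(p))<v(p)$, and let
$$
 Z=\{p\in P:\ \psi_p\hbox{ is $(\theta+\gamma)b(p)$-convex on }
 \ball{x(p)}{r}\}.
$$
Under (A), let $Z_0=\{p:\ \delta(p,x(p))\ge2r\}$. This set is closed, and it
lies in the interior of $Z$ because $Z\supseteq\{p:\ \delta(p,x(p))>r\}$. Under
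(B), let $Z_0=Z$. This set is closed too: for fixed $h_1,h_2\in r\Uball$ and
$t\in(0,1)$, both sides of the convexity inequality for the points $x(p)+h_1$
and $x(p)+h_2$ are continuous in $p$. In either case the set
$$
 A=\{p\in Z_0:\ \beta(p,\|x(p)\|+r)\ge(1-\gamma)b(p),\ \ v(p)\ge2b(p)r\}
$$
is closed.

For $u\in\X$, the set
$$
 O_u=\{p\in P:\ \|u-x(p)\|<r,\ \ \psi_p(u)<v(p)-(1-\gamma)b(p)r\}
$$
is open, since $\varphi(\cdot,u)$ is u.s.c. These sets cover $A$. Indeed, for
$p\in A$, Lemma \ref{lem:ekeland} applies to $\varphi_p$ with
$\sigma=(1-\gamma)b(p)$, by monotonicity of $\beta(p,\cdot)$, and moreover
$v(p)/2<v(p)-\sigma r$. Take a locally finite partition of unity subordinate to
the cover formed by $P\setminus A$ and the sets $O_u$. Let $\pi_u$ be its
member corresponding to $O_u$, and define the continuous functions
$$
 \mu(p)=\sum_u\pi_u(p),\qquad h(p)=\sum_u\pi_u(p)(u-x(p)).
$$
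Then $0\le\mu\le1$, $\mu=1$ on $A$, and $\|h(p)\|\le\mu(p)r$.

Every $p\in Z$ satisfies
\begin{equation}\label{eq:segment}
 \varphi(p,x(p)+th(p))<v(p)-t\kappa b(p)\mu(p)r,\quad\forall t\in[0,\gamma].
\end{equation}
This is clear if $t\mu(p)=0$. Otherwise, apply Lemma \ref{lem:jensen} to
$\psi_p$ with the nonzero weights $t\pi_u(p)$, whose sum is
$t\mu(p)\le\gamma$. Omitting the argument $p$, one obtains
$$
 \psi_p(x+th)<(1-t\mu)v+t\mu\,[v-(1-\gamma)br]+(\theta+\gamma)b\,t\mu(1+\gamma)r,
$$
and (\ref{eq:segment}) follows from (\ref{eq:gamma}).

Let $V$ be the interior of the set of all $p$ satisfying (\ref{eq:segment}).
Then $A\subseteq V$. Under (A), this is because $A$ lies in the interior of
$Z$. Under (B), it is because $A\subseteq Z$ and (\ref{eq:segment}) is an open
condition, by continuity of $\varphi$ and compactness of $[0,\gamma]$.
Urysohn's lemma provides a continuous $\chi:P\to[0,1]$ equal to $1$ on $A$ and
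to $0$ outside $V$. Define $T_r(x,v)$ by
$$
  x'=x+\gamma\chi h,\qquad v'=v-\gamma\chi\kappa b\mu r.
$$
This is a section by (\ref{eq:segment}), and (i) holds since $\|h\|\le\mu r$.
On $A$ one has $v-v'=\gamma\kappa br$.

To prove (ii), fix $p,\bar x,\bar v$. Choose $r\in J$ so small that
$\beta(p,\|\bar x\|+r)>(1-\gamma)\bar b$ and $\bar v>2\bar br$, and in addition:
\begin{itemize}
\item under (A), $\delta(p,\bar x)>2r$;
\item under (B) with $\varphi(p,\bar x)>0$, $\varphi_p$ is $\theta\bar b$-convex
on $\ball{\bar x}{2r}$;
\item under (B) with $\varphi(p,\bar x)=0$, $\varphi_p\le\bar v/4$ on
$\ball{\bar x}{2r}$.
\end{itemize}
If $(x(p),v(p))$ is close enough to $(\bar x,\bar v)$, then $p\in Z_0$. In the
first situation this follows from the continuity of $\delta$. In the second, it
follows from $\ball{x(p)}{r}\subseteq\ball{\bar x}{2r}$ and
$\theta\bar b\le(\theta+\gamma)b(p)$. In the third, $\psi_p$ is constant on
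$\ball{x(p)}{r}$. The two inequalities defining $A$ also hold by continuity, as
does $b(p)\ge\bar b/2$. So $p\in A$ and
$v(p)-v'(p)\ge\gamma\kappa\bar br/2$, which gives (ii).

\medskip\noindent{\sc case II:} (C) holds.

Let $E$ be a countable dense subset of $\Uball$, and let $J$ consist of the
pairs $(d,r)$ with $d\in E$ and $r$ a positive rational. Given such a pair and
a section $(x,v)$, put
$$
 e(p)=v(p)-\varphi(p,x(p))>0,\qquad
 m(p)=\min_{0\le t\le r}\big[v(p)-\kappa b(p)t-\varphi(p,x(p)+td)\big].
$$
Both functions are continuous, the second by compactness of $[0,r]$. Define
$T_{(d,r)}(x,v)$ by
$$
 \chi=\min\Big\{1,\frac{m^+}{\min\{e,r\}}\Big\},\qquad
 x'=x+\chi rd,\qquad v'=v-\chi\kappa br.
$$
Since $\chi(p)>0$ implies $m(p)>0$, this is a section, and (i) is evident. For
(ii) it suffices to find $(d,r)$ such that $\chi(p)=1$ whenever $(x(p),v(p))$
is close to $(\bar x,\bar v)$.

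If $\varphi(p,\bar x)=0$, take any $d$ and a small $r$. By continuity,
$m(p)\ge\bar v/2\ge r$ for $(x(p),v(p))$ close to $(\bar x,\bar v)$, so
$\chi(p)=1$.

If $\varphi(p,\bar x)>0$, fix $\kappa'\in(\kappa,1-\theta)$. The set
$\partial\varphi_p(\bar x)$ and the closed dual ball of radius $\kappa'\bar b$
are disjoint, convex and weak$^*$ compact. Strict separation yields a unit
vector $d\in\X$ with $\varphi_p^\circ(\bar x;d)<-\kappa'\bar b$. By density,
the same inequality holds for some $d\in E$. Hence, for some rational $r>0$,
$$
 \varphi(p,y+td)\le\varphi(p,y)-\kappa'\bar bt,\quad
 \forall y\in\ball{\bar x}{r},\ \forall t\in[0,r].
$$
If $x(p)\in\ball{\bar x}{r}$ and $\kappa b(p)\le\kappa'\bar b$, it follows that
$m(p)\ge e(p)$, so again $\chi(p)=1$.
\end{proof}

\begin{proposition}[{\bf Continuous global solvability}]\label{pro:scalar}
Assume (A), (B) or (C). Let $x_0:P\to\X$ and $v_0:P\to[0,+\infty)$ be
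continuous, with $\varphi(p,x_0(p))\le v_0(p)$ for all $p$, and let
$0<\kappa<1-\theta$. Then there is a continuous $s:P\to\X$ such that
$\varphi(p,s(p))=0$ and
\begin{equation}\label{eq:estimate}
 \kappa\int_0^{\|s(p)-x_0(p)\|}\beta(p,\|x_0(p)\|+t)\,dt\le v_0(p),
 \quad\forall p\in P.
\end{equation}
\end{proposition}

\begin{proof}
Let $P_+=\{p:\ v_0(p)>0\}$, and set $s=x_0$ outside $P_+$. Being an open
$F_\sigma$ set, $P_+$ inherits the assumed condition. Fix
$\kappa_1\in(\kappa,1-\theta)$ and put $w_0=(\kappa_1/\kappa)v_0$, so that
$(x_0,w_0)$ is a section over $P_+$. Apply Lemma \ref{lem:steps} on $P_+$ with
the constant $\kappa_1$. Choose a sequence $(j_n)$ in which every element of
$J$ occurs infinitely often, and define
$$
  (x_{n+1},w_{n+1})=T_{j_n}(x_n,w_n),\quad n\ge0.
$$

Fix $p\in P_+$ and $n\ge0$. For $k\ge n$ let
$L_k=\sum_{i=n}^{k-1}\|x_{i+1}(p)-x_i(p)\|$. Since
$\|x_k(p)\|\le\|x_n(p)\|+L_k$, the monotonicity of $\beta(p,\cdot)$ and Lemma
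\ref{lem:steps}(i) give
$$
 \kappa_1\int_{L_k}^{L_{k+1}}\beta(p,\|x_n(p)\|+t)\,dt\le w_k(p)-w_{k+1}(p).
$$
Sum over $k$. As $\beta(p,\cdot)$ has divergent integral, $(L_k)$ is bounded.
Therefore $x_k(p)$ converges to a point $s(p)$, and
\begin{equation}\label{eq:tail}
 \kappa_1\int_0^{\|s(p)-x_n(p)\|}\beta(p,\|x_n(p)\|+t)\,dt\le w_n(p).
\end{equation}
For $n=0$ this is (\ref{eq:estimate}), which holds trivially outside $P_+$ as
well.

The sequence $(w_n(p))$ is nonincreasing, with a limit $\bar v\ge0$. If
$\bar v>0$, Lemma \ref{lem:steps}(ii) with $\bar x=s(p)$ gives $j$ and $\eta>0$
such that $w_{n+1}(p)\le w_n(p)-\eta$ for every large $n$ with $j_n=j$. There
are infinitely many such $n$, which is impossible. Thus $w_n(p)\to0$, and
$\varphi(p,s(p))=0$ by lower semicontinuity of $\varphi_p$.

It remains to prove continuity. Fix $p_0\in P$ and $\eta>0$. The inequality
\begin{equation}\label{eq:cont}
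  w_n(p)<\kappa_1\eta\,\beta(p,\|x_n(p)\|+\eta)
\end{equation}
holds at $p=p_0$ for some $n$: take $n$ large if $p_0\in P_+$, and $n=0$
otherwise. In both cases $x_n$ and $w_n$ are defined and continuous near $p_0$.
So (\ref{eq:cont}) and $\|x_n(p)-x_n(p_0)\|<\eta$ hold on a neighbourhood $U$
of $p_0$. By (\ref{eq:tail}), (\ref{eq:cont}) and the monotonicity of
$\beta(p,\cdot)$, one has $\|s(p)-x_n(p)\|<\eta$ on $U$. Hence
$\|s(p)-s(p_0)\|<3\eta$ on $U$.
\end{proof}

The main result of the paper can now be established.

\begin{theorem}[{\bf Global implicit function}]\label{thm:main}
Let a family $({\tt SVI}_p)$, a rate $\beta$ and $\theta\in[0,1)$ be given, and
put $\eps(p,x)=\theta\beta(p,\|x\|)$. Suppose that
\begin{equation}\label{eq:rate}
 \inc(\Fm(p,\cdot);\Cm(p);x)\ge1+\beta(p,\|x\|)\quad\hbox{whenever }
 x\notin\Sm(p),
\end{equation}
and that one of the following holds:
\begin{itemize}
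\item[(a)] $P$ is paracompact, each $\Fm(p,\cdot)$ is l.s.c., each
$\nu(\cdot,x)$ is u.s.c., and there is a continuous
$\delta:P\times\X\to(0,+\infty)$ such that $\Fm(p,\cdot)$ is
$(\Cm(p),\eps(p,x))$-concave on $\ball{x}{\delta(p,x)}$ for all $(p,x)$;
\item[(b)] $P$ is paracompact, $\nu$ is continuous and, whenever
$x\notin\Sm(p)$, the mapping $\Fm(p,\cdot)$ is $(\Cm(p),\eps(p,x))$-concave on
some ball centred at $x$;
\item[(c)] $P$ is any topological space, $\X$ is separable, $\nu$ is continuous
and $\nu(p,\cdot)$ is $\eps(p,x)$-regular at every $x\notin\Sm(p)$.
\end{itemize}
Let $x_0:P\to\X$ and $v_0:P\to[0,+\infty)$ be continuous functions with
\begin{equation}\label{eq:start}
   \nu(p,x_0(p))\le v_0(p),\quad\forall p\in P.
\end{equation}
Then, for every $\kappa\in(0,1-\theta)$, there is a continuous $s:P\to\X$ which
satisfies $s(p)\in\Sm(p)$ for all $p\in P$, together with the estimate
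(\ref{eq:estimate}). For constant $\beta$, that estimate reads
$\|s(p)-x_0(p)\|\le v_0(p)/(\kappa\beta)$.
\end{theorem}

\begin{proof}
Take $\varphi=\nu$. By (\ref{eq:rate}) and Lemma \ref{lem:exc}(iii),
$|\nabla\varphi_p|(x)\ge\beta(p,\|x\|)$ whenever $0<\varphi(p,x)<+\infty$. By
the other parts of that lemma, (a) implies (A) and (b) implies (B). Under (c),
regularity gives, for $x\notin\Sm(p)$ and $x^*\in\partial\varphi_p(x)$,
$$
 \beta(p,\|x\|)\le|\nabla\varphi_p|(x)\le\|x^*\|+\theta\beta(p,\|x\|),
$$
so (C) holds. In each case Proposition \ref{pro:scalar} applies.
\end{proof}

\begin{remark}\label{rem:start}
(i) Under (b) or (c), any continuous $x_0$ satisfies (\ref{eq:start}) with
$v_0(p)=\nu(p,x_0(p))$. So a global implicit function always exists, and it can
be made to agree with $x_0$ wherever $x_0$ already solves the problem. Under
(a), the existence of a pair as in (\ref{eq:start}) is clearly necessary for an
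implicit function to exist. Such a pair is available if $\nu(\cdot,z)$ is
finite for some $z$, since a finite u.s.c.\ function on a paracompact space has
a continuous majorant, by a partition of unity.

(ii) Moving cones are covered by standard conditions. If $\Fm(\cdot,x)$ is
u.s.c.\ with compact values and $\Cm$ is l.s.c., then $\nu(\cdot,x)$ is u.s.c.
If $\Fm$ is Hausdorff continuous with compact values and each function
$\dist(y,\Cm(\cdot))$ is continuous, then $\nu$ is continuous. Both facts follow
from Berge's maximum theorem.
\end{remark}

\begin{remark}\label{rem:source}
Theorem \ref{thm:main} contains \cite[Theorem 3.4]{Uder24}. Under the
hypotheses of the latter, recalled in the Introduction, (\ref{eq:rate}) holds
with a constant $\beta$. Hausdorff $C$-upper semicontinuity means that, for
every $\eta>0$, one has $\Fm(p,x)\subseteq\ball{\Fm(p_0,x)+C}{\eta}$ for $p$
near $p_0$. This gives $\nu(p,x)\le\nu(p_0,x)+\eta$, so (a) holds with
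$\theta=0$ and $\delta\equiv1$. Finally, the open sets $\{p:\ \nu(p,z)<k\}$,
with $z\in\X$ and $k\in\mathbb N$, cover $P$. If $(\pi_{z,k})$ is a subordinate
locally finite partition of unity, then $x_0=\sum\pi_{z,k}z$ and
$v_0=\sum\pi_{z,k}k$ satisfy (\ref{eq:start}), by convexity of $\nu(p,\cdot)$.
\end{remark}

\begin{example}[No uniformity in the parameter]
Let $P=\Y=\R$, $\X=\R^2$, $\Cm\equiv\R_+$, and
$$
 \Fm(p,x)=\{x_2-p\sin(x_1/p^2)\}\ \hbox{ if }p\ne0,\qquad \Fm(0,x)=\{x_2\}.
$$
The choice $u=x+(0,r)$ in (\ref{eq:inc}) gives (\ref{eq:rate}) with
$\beta\equiv1$. By Example \ref{ex:smooth}, (b) holds for every
$\theta\in(0,1)$. Yet $\Sm(p)$ is nonconvex for $p\ne0$, the derivative in $x$
is unbounded near every point $(0,x)$, and the admissible radii in (b) shrink
to zero as $p\to0$.
\end{example}

The next result shows that neither of the bounds $\kappa<1-\theta$ and
$\theta<1$ can be raised.

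\begin{proposition}[{\bf Sharpness}]\label{pro:sharp}
Let $\Y=\R$, $\Cm\equiv\R_+$ and $\beta\equiv1$.
\begin{itemize}
\item[(i)] Let $\theta\in(0,1)$ and $\kappa>1-\theta$. There are data and a
pair $(x_0,v_0)$ satisfying (\ref{eq:rate}), (\ref{eq:start}) and each of (a),
(b), (c), for which no global implicit function satisfies (\ref{eq:estimate}).
\item[(ii)] Let $\theta=1$. There are data, with $P$ compact and metrizable,
satisfying (\ref{eq:rate}) and each of (a), (b), (c), for which no global
implicit function exists.
\end{itemize}
\end{proposition}

\begin{proof}
In both parts $\Fm=\{-\varphi\}$ for a continuous $\varphi\ge0$, so that
$\nu=\varphi$. For such data, $(\R_+,\theta)$-concavity of $\Fm(p,\cdot)$ means
$\theta$-convexity of $\varphi_p$. Moreover, the inclusion in (\ref{eq:inc})
with $\alpha=2$ means $\varphi(p,u)\le\varphi(p,x)-r$.

(i) For later use, allow $\theta\in(0,1]$. Let $n\ge2$, equip $\X=\R^n$ with
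the norm $\|\cdot\|_1$, and let $P=\Delta_n=\{p\in\R^n_+:\ \sum_ip_i=1\}$. Put
$a_i(p)=n^2(\max_jp_j-p_i)$ and
$$
 \varphi_{n,\theta}(p,x)=\Big(1+\theta\min_i[a_i(p)-x_i]
 -(1-\theta)\sum_ix_i\Big)^+.
$$
The function $q(x)=\min_i[a_i(p)-x_i]$ is $1$-convex. Indeed, let the minimum
be attained at $y$ by the index $i$ and at $z$ by the index $j$. Bounding $q$
by the combination of these two affine functions with weights $1-t$ and $t$
gives
$$
 q((1-t)y+tz)\le(1-t)q(y)+tq(z)+t(1-t)\,[(z-y)_j-(z-y)_i],
$$
and the last bracket is at most $\|z-y\|_1$. Hence
$\varphi_{n,\theta}(p,\cdot)$ is $\theta$-convex on $\X$. So (a) and (b) hold,
and (c) holds by Remark \ref{rem:reg}. Where $\varphi_{n,\theta}$ is positive,
adding a small $r>0$ to a minimizing coordinate lowers it by $r$. So
(\ref{eq:rate}) holds.

Every global implicit function $s$ satisfies
\begin{equation}\label{eq:kkm}
 \max_{p\in\Delta_n}\|s(p)\|_1\ge\rho_n:=\frac1{1-\theta+\theta/n}.
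\end{equation}
Suppose not. For $p\in\Delta_n$, let $i$ minimize $a_i(p)-s_i(p)$. Then
$$
 \theta\,(s_i(p)-a_i(p))\ge1-(1-\theta)\rho_n=\theta\rho_n/n.
$$
Thus $s_i(p)\ge\rho_n/n$ and $a_i(p)<s_i(p)<\rho_n\le n$. The latter forces
$p_i>0$, because $\max_jp_j\ge1/n$. Consequently, each face of $\Delta_n$ is
covered by those closed sets $Q_i=\{p:\ s_i(p)\ge\rho_n/n\}$ that correspond to
its vertices. By the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM29}, all
the $Q_i$ have a common point $p$. There $\|s(p)\|_1\ge\rho_n$, a contradiction.

Since $\varphi_{n,\theta}(p,0)=1$, the pair $x_0\equiv0$, $v_0\equiv1$ satisfies
(\ref{eq:start}). Estimate (\ref{eq:estimate}) would give
$\|s(p)\|_1\le1/\kappa$, which contradicts (\ref{eq:kkm}) for large $n$.

(ii) Let $P$ be the one-point compactification, by a point $\infty$, of the
disjoint union of the simplices $\Delta_n$, $n\ge2$. Let $\X=\ell^1$. Split the
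coordinates into disjoint blocks $N_n$ of cardinality $n$, and write
$x^{(n)}\in\R^n$ for the corresponding block of $x$. Define
$$
 \varphi(p,x)=\frac1n\varphi_{n,1}(p,nx^{(n)})+\sum_{i\notin N_n}|x_i|
 \quad(p\in\Delta_n),\qquad \varphi(\infty,x)=\|x\|_1.
$$
Each $\varphi_p$ is $1$-Lipschitz and $1$-convex. For $p\in\Delta_n$ one has
$|\varphi(p,x)-\|x\|_1|\le1/n+2\|x^{(n)}\|_1$, which tends to $0$ for fixed
$x$. So $\varphi$ is continuous, and (a), (b), (c) hold with $\theta=1$. If
$\varphi(p,x)>0$, one of its summands is positive, and changing a single
coordinate by a small $r$ lowers $\varphi$ by $r$. So (\ref{eq:rate}) holds.

A global implicit function $s$ would satisfy $s(\infty)=0$. On the other hand,
(\ref{eq:kkm}) with $\theta=1$, applied to $ns^{(n)}$ on $\Delta_n$, gives
points $p^n\in\Delta_n$ with $\|s(p^n)\|_1\ge1$. Since $p^n\to\infty$, this
contradicts continuity.
\end{proof}

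The data in part (ii) satisfy every hypothesis of \cite[Theorem 3.4]{Uder24}
except concavity. Thus that hypothesis cannot simply be deleted.

\subsection{The constrained case}

Given $\Rm:P\rightrightarrows\X$, consider now
$$
 \hbox{find } x\in\Rm(p):\qquad\Fm(p,x)\subseteq\Cm(p), \leqno({\tt CSVI}_p)
$$
with solution sets $\widetilde\Sm(p)=\Sm(p)\cap\Rm(p)$. Put
$$
 \widetilde\alpha=\inf\,\inc(\Fm(p,\cdot);\Cm(p);x),\qquad
 \alpha_\Rm=\inf\,\inc_{\Rm(p)}(\Fm(p,\cdot);\Cm(p);x),
$$
where both infima run over $p\in P$ and $x\in\Rm(p)\setminus\Sm(p)$. The penalty
function used in the next proof is taken from \cite{Uder24}.

\begin{theorem}[{\bf Constrained global implicit function}]\label{thm:constr}
Let $P$ be paracompact, let $\Rm$ be l.s.c.\ with closed convex values, and let
$\eps,\ell\ge0$. Let each $\Fm(p,\cdot)$ be l.s.c.\ on $\X$ and $\ell$-Lipschitz
on $\X\setminus\Rm(p)$ for the Hausdorff distance. Suppose that one of the
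following holds:
\begin{itemize}
\item[(a)] each $\nu(\cdot,x)$ is u.s.c., some continuous pair satisfies
(\ref{eq:start}), and there is a continuous $\delta:P\times\X\to(0,+\infty)$
such that $\Fm(p,\cdot)$ is $(\Cm(p),\eps)$-concave on $\ball{x}{\delta(p,x)}$
for all $(p,x)$;
\item[(b)] $\nu$ and $(p,x)\mapsto\dist(x,\Rm(p))$ are continuous, and
$\Fm(p,\cdot)$ is $(\Cm(p),\eps)$-concave on some ball around each
$x\notin\widetilde\Sm(p)$.
\end{itemize}
If $\widetilde\alpha>1+\ell+2\eps$, or if $\alpha_\Rm>1+\eps$, then
$\widetilde\Sm$ has a continuous selection on $P$.
\end{theorem}

\begin{proof}
Choose $L>\ell+\eps$. If the first inequality is the one assumed, require also
$L<\widetilde\alpha-1-\eps$. The zero set of
$$
  \varphi_p(x)=\nu(p,x)+L\dist(x,\Rm(p))
$$
is $\widetilde\Sm(p)$. Let $0<\varphi_p(x)<+\infty$.

Suppose that $x\notin\Rm(p)$. For $z\in\Rm(p)$ and $t\in(0,1)$, convexity gives
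$\dist(x+t(z-x),\Rm(p))\le(1-t)\dist(x,\Rm(p))$. Letting $\|z-x\|$ approach
$\dist(x,\Rm(p))$ shows that the distance function has slope $1$ at $x$. Since
$\nu(p,\cdot)$ is $\ell$-Lipschitz near $x$, it follows that
$|\nabla\varphi_p|(x)\ge L-\ell$.

Suppose that $x\in\Rm(p)$. Lemma \ref{lem:exc}(iii), applied with $R=\X$ and
with $R=\Rm(p)$, gives
$|\nabla\varphi_p|(x)\ge\max\{\widetilde\alpha-1-L,\ \alpha_\Rm-1\}$.

Hence all these slopes are bounded below by a constant $\beta>\eps$. Put
$\theta=\eps/\beta$. The penalty term is convex and Lipschitz in $x$, and it is
u.s.c.\ in $p$ because $\Rm$ is l.s.c. So $\varphi$ satisfies (A) under (a),
and (B) under (b). Under (a), the finite u.s.c.\ function
$v_0(p)+L\dist(x_0(p),\Rm(p))$ has a continuous majorant, which together with
$x_0$ forms a starting pair for $\varphi$. Under (b), the pair
$(0,\varphi(\cdot,0))$ does so. Proposition \ref{pro:scalar} completes the
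proof.
\end{proof}

In view of Remark \ref{rem:source}, alternative (a) with $\eps=0$ and
$\widetilde\alpha>1+\ell$ contains \cite[Theorem 3.8]{Uder24}, without its
proximinality assumption. The condition on $\alpha_\Rm$ places no restriction
on the size of $\ell$.

\section{Applications to parametric equations and to ideal efficiency}
\label{sec:4}

The first application concerns single-valued systems, with equations
corresponding to $K=\{0\}$. No continuity in $p$ is assumed of the derivatives.

\begin{corollary}[{\bf Smooth and Lipschitzian systems}]
Let $g:P\times\X\to\Y$ be continuous, let $K\subseteq\Y$ be nonempty, closed
and convex, and let $\beta$ be a rate. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $P$ is paracompact or $\X$ is separable, each $g(p,\cdot)$ is of
class $C^1$, and $\Lambda=D_xg(p,x)$ satisfies
$\Lambda\Uball\supseteq\beta(p,\|x\|)\Uball$ whenever $g(p,x)\notin K$;
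\item[(ii)] $\X$ and $\Y$ are finite-dimensional Euclidean spaces, each
$g(p,\cdot)$ is locally Lipschitz, and the same inclusion holds for every
$\Lambda$ in the Clarke Jacobian of $g(p,\cdot)$ at $x$, whenever
$g(p,x)\notin K$.
\end{itemize}
Then, for every continuous $x_0:P\to\X$ and every $\kappa\in(0,1)$, there is a
continuous $s:P\to\X$ with $g(p,s(p))\in K$ for all $p$, which satisfies
(\ref{eq:estimate}) with $v_0(p)=\dist(g(p,x_0(p)),K)$.
\end{corollary}

\begin{proof}
Let $\varphi=\dist(g,K)$ and $\theta\in(0,1-\kappa)$. Fix $(p,x)$ with
$y=g(p,x)\notin K$, and put $b=\beta(p,\|x\|)$.

In case (i), $\varphi_p$ is $\theta b$-convex near $x$ by (\ref{eq:smooth}),
since $\dist(\cdot,K)$ is convex and $1$-Lipschitz. Given $k\in K$, choose
$d\in\Uball$ with $\Lambda d=b(k-y)/\|k-y\|$. Then
$$
 \varphi_p(x+td)\le\Big(1-\frac{tb}{\|k-y\|}\Big)\varphi_p(x)+o(t)
 \quad\hbox{as }t\downarrow0.
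$$
Letting $\|k-y\|$ approach $\varphi_p(x)$ gives $|\nabla\varphi_p|(x)\ge b$. So
(B) holds if $P$ is paracompact. If $\X$ is separable, (C) holds by Remark
\ref{rem:reg} and the inequality in the proof of Theorem \ref{thm:main}.

In case (ii), $\dist(\cdot,K)$ is of class $C^1$ near $y$, with a unit gradient
$y^*$ at $y$. By the chain rule \cite[Theorem 2.6.6]{Clar83}, each element of
$\partial\varphi_p(x)$ has the form $\Lambda^\top y^*$ with $\Lambda$ in the
Clarke Jacobian. Since $\|\Lambda^\top y^*\|\ge b$, (C) holds.

In both cases Proposition \ref{pro:scalar} applies.
\end{proof}

The second application concerns the vector optimization problems
$$
 C\hbox{-}\min f(p,x)\quad\hbox{subject to }x\in\Rm(p), \leqno({\tt VOP}_p)
$$
where $f:P\times\R^n\to\R^m$. Their ideal efficient solutions form the sets
$$
 \mathcal{IE}(p)=\{x\in\Rm(p):\ f(p,\Rm(p))-f(p,x)\subseteq C\}.
$$
A mapping is $C$-convex when its negative is $C$-concave.

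\begin{corollary}[{\bf Continuous ideal efficient solutions}]
Suppose that:
\begin{itemize}
\item[(i)] $P$ is paracompact, $f$ is continuous, and $\Rm$ is Hausdorff
continuous with compact convex values;
\item[(ii)] each $f(p,\cdot)$ is the sum of a $C$-convex mapping and a $C^1$
mapping, and is Lipschitz with a constant independent of $p$;
\item[(iii)] $\inf\{\inc_{\Rm(p)}(-f(p,\cdot);C;x):\ p\in P,\
x\in\Rm(p)\setminus\mathcal{IE}(p)\}>1$.
\end{itemize}
Then $\mathcal{IE}$ has a continuous selection $s$ on $P$. In particular, the
ideal value $f(p,s(p))$ depends continuously on $p$.
\end{corollary}

\begin{proof}
Put $M(p)=f(p,\Rm(p))$ and $\Fm(p,x)=M(p)-f(p,x)$, so that
$\widetilde\Sm=\mathcal{IE}$. By (i) and Berge's theorem, $\nu$ and
$\dist(x,\Rm(p))$ are continuous. Each $\Fm(p,\cdot)$ is Lipschitz with the
constant in (ii). Adding the compact set $M(p)$ to both sides of (\ref{eq:inc}),
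written for $-f(p,\cdot)$, shows that $\alpha_\Rm>1$. Choose $\eps>0$ with
$1+\eps<\alpha_\Rm$. Since $M(p)\subseteq(1-t)M(p)+tM(p)$, Example
\ref{ex:smooth} shows that $\Fm(p,\cdot)$ is $(C,\eps)$-concave near every
point. Theorem \ref{thm:constr}(b) now applies.
\end{proof}

Compared with \cite[Theorem 4.4]{Uder24}, this corollary needs neither
$C$-convexity of the objective nor smallness of its Lipschitz constant. In
exchange, the feasible sets are compact and the decrease of the objective must
be achieved within them.

\begin{thebibliography}{99}

\bibitem{AIZ20} Arutyunov A.V., Izmailov A.F., Zhukovskiy S.E.: Continuous
selections of solutions for locally Lipschitzian equations. J. Optim. Theory
Appl. 2020; \textbf{185}:679--699.

\bibitem{AZ22} Arutyunov A.V., Zhukovskiy S.E.: Global and semilocal theorems
on implicit and inverse functions in Banach spaces. Sb. Math. 2022;
\textbf{213}:1--41.

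\bibitem{AZ23} Arutyunov A.V., Zhukovskiy S.E.: Smoothing procedure for
Lipschitzian equations and continuity of solutions. J. Optim. Theory Appl.
2023; \textbf{199}.

\bibitem{AudDen06} Audet C., Dennis J.E.: Mesh adaptive direct search
algorithms for constrained optimization. SIAM J. Optim. 2006;
\textbf{17}:188--217.

\bibitem{AzeCor04} Az\'e D., Corvellec J.-N.: Characterizations of error bounds
for lower semicontinuous functions on metric spaces. ESAIM Control Optim. Calc.
Var. 2004; \textbf{10}:409--425.

\bibitem{Clar83} Clarke F.H.: Optimization and Nonsmooth Analysis. New York:
Wiley; 1983.

\bibitem{CDM93} Corvellec J.-N., Degiovanni M., Marzocchi M.: Deformation
properties for continuous functionals and critical point theory. Topol. Methods
Nonlinear Anal. 1993; \textbf{1}:151--171.

\bibitem{Ekel74} Ekeland I.: On the variational principle. J. Math. Anal. Appl.
1974; \textbf{47}:324--353.

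\bibitem{Geor05} Georgiev P.G.: Parametric Borwein--Preiss variational
principle and applications. Proc. Amer. Math. Soc. 2005;
\textbf{133}:3211--3225.

\bibitem{JLT98} Jofr\'e A., Luc D.T., Th\'era M.: $\eps$-subdifferential and
$\eps$-monotonicity. Nonlinear Anal. 1998; \textbf{33}:71--90.

\bibitem{KKM29} Knaster B., Kuratowski C., Mazurkiewicz S.: Ein Beweis des
Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. Fund. Math. 1929;
\textbf{14}:132--137.

\bibitem{Mich53} Michael E.: A note on paracompact spaces. Proc. Amer. Math.
Soc. 1953; \textbf{4}:831--838.

\bibitem{Mich56} Michael E.: Continuous selections I. Ann. of Math. (2) 1956;
\textbf{63}:361--382.

\bibitem{Mich59} Michael E.: Paraconvex sets. Math. Scand. 1959;
\textbf{7}:372--376.

\bibitem{NLT00} Ngai H.V., Luc D.T., Th\'era M.: Approximate convex functions.
J. Nonlinear Convex Anal. 2000; \textbf{1}:155--176.

\bibitem{Uder19} Uderzo A.: On some generalized equations with metrically
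$C$-increasing mappings: solvability and error bounds with applications to
optimization. Optimization 2019; \textbf{68}:227--253.

\bibitem{Uder24} Uderzo A.: On some global implicit function theorems for
set-valued inclusions with applications to parametric vector optimization.
arXiv:2405.01123; 2024.

\bibitem{Uder24b} Uderzo A.: Marginal analysis of convex optimization problems
with set-valued inclusion constraints. arXiv:2412.04155; 2024.

\end{thebibliography}
\end{document}
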